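# The Chvátal-Gomory Closures of a Dilated Ellipsoid Have a Scaling Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated Chvátal-Gomory (CG) closures of an ellipsoid form a finite chain of polytopes that ends at its integer hull. We determine the length of this chain and its rate of convergence when a fixed ellipsoid in $\mathbb R^n$, $n\ge2$, is dilated by a large factor $R$. The same results hold for every convex body with a $C^2$ boundary of positive curvature. The key result is a scaling limit for the CG procedure between two consecutive lattice hyperplanes. In the limit, the section at height $p/q$ erodes at speed $1-1/q$ and is stopped by the sections at the two Farey parents of $p/q$. We deduce that the CG rank has order $\sqrt R$ and give a formula for it with error $o(\sqrt R)$. For instance, the disc of integer radius $R$ centered at the origin has rank $(2-\sqrt2+o(1))\sqrt R$. We also show that, for $1\le k\le c\sqrt R$, the fraction of the volume outside the integer hull that survives $k$ rounds has order $k^{-(n-1)^2/(n+1)}$.

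## 1 Introduction

Chvátal-Gomory (CG) cuts apply to any integer program with a compact convex relaxation, and their qualitative theory is well developed. Finitely many rounds of cuts produce the integer hull [6, 21]. Dey and Vielma [12] proved that one round turns a rational ellipsoid into a rational polytope, and Dadush, Dey and Vielma [10] extended this to all compact convex sets. These results do not say how many rounds are needed, how much each round achieves, or what the intermediate polytopes look like.

Quantitative work has concentrated on worst cases. The largest CG rank in the 0/1 cube is now known to be $\Theta(n^2)$ [11, 19], following [4, 13]. For general integer variables there are bounds in terms of the dimension and subdeterminants [9], and a characterization of the integer hulls that have relaxations of unbounded rank [8]. The split rank of a rational polyhedron was recently shown to be polynomial in its input length [3]. Bárány and Larman [2] estimated the volume between a large ball and its integer hull, which is the gap before any cut is added. We know of no published result that gives even the order of the CG rank of a large disc.

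We answer all three questions for dilations of a fixed smooth body of positive curvature. The rounds that determine the rank are spent near boundary points with short integer normals. There the body is wide in $n-1$ directions, and the relevant part meets only a few lattice hyperplanes. We show that the CG procedure then follows a deterministic law of motion. This gives the rank up to a factor $1+o(1)$. A separate counting argument gives the rate of convergence in volume up to a constant factor.

Several ingredients come from earlier work. Moving all integer supporting hyperplanes inward by equal lattice distances is the operation behind the Fine interior [18] and tropical wave fronts [16]. Our lower bounds refine the protection argument of Chvátal, Cook and Hartmann [7], viewed as a game in the spirit of Kohn and Serfaty [15]. Our bound for a single facet refines the coefficient scaling of [4, 13], using a counting idea of Goemans [17].

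Section 2 states the results and outlines the proofs. Section 3 collects standard tools. Section 4 proves the scaling limit, Section 5 proves the results on rank and volume, and Section 6 contains some remarks.

## 2 Background, Main Results and Proof Outline

Let $Q\subset\mathbb R^n$ be compact and convex, with support function $\sigma_Q$ and integer hull $Q_I:=\operatorname{conv}(Q\cap\mathbb Z^n)$. Its CG closures are $Q^0:=Q$ and
$$Q^{k+1}:=\{x:\langle a,x\rangle\le\lfloor\sigma_{Q^k}(a)\rfloor\ \ \forall a\in\mathbb Z^n\}.$$

**Theorem 1 ([6, 21, 10]).** *$Q^1$ is a rational polytope, and $Q^k=Q_I$ for some $k$.*

The least such $k$ is the *rank* $\operatorname{rk}(Q)$. We describe the sets $Q^k$ by the following motion.

**Definition 1 (Erosion).** Let $\Lambda$ be a lattice in $\mathbb R^m$ with dual $\Lambda^*$, and let $\gamma>0$. Let $(O_t)_{t\ge0}$ be a decreasing family of compact convex sets that contain a common ball, and let $F\supset O_0$ be compact and convex. For $t'<t''$ and compact convex $G\supset O_{t'}$, put
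$$E_{t',t''}G:=\bigl\{y:\langle a,y\rangle\le\max\{\sigma_G(a)-\gamma(t''-t'),\ \sigma_{O_{t'}}(a)\}\ \ \forall a\in\Lambda^*\bigr\}.$$
The *erosion of $F$ at speed $\gamma$ with obstacle $(O_t)$* is given by $F_0:=F$ and
$$F_t:=\bigcap E_{t_{r-1},t_r}\cdots E_{t_0,t_1}F,$$
where the intersection is over all partitions $0=t_0<\dots<t_r=t$. If $O_t=O$ is constant, the *extinction time* is $\inf\{t:F_t=O\}$.

Put $m:=n-1$, write points as $(y,z)\in\mathbb R^m\times\mathbb R$, and let $Q(z):=\{y:(y,z)\in Q\}$. Every reduced fraction $z=p/q\in(0,1)$ has two *Farey parents* $z'=p'/q'<z<z''=p''/q''$ in $[0,1]$. They satisfy $p=p'+p''$, $q=q'+q''$ and $pq'-p'q=p''q-pq''=1$. Limits of sets are taken in the Hausdorff metric.

**Theorem 2 (Scaling Limit).** *Fix $Z\ge0$. Let $Q_i\subset\mathbb R^m\times[-Z,\infty)$ be compact convex sets, let $N_i\to\infty$, and let $S_i(y,z):=(y/N_i,z)$. Suppose that*

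1. *$S_i(Q_i\cap\{0\le z\le1\})$ converges to a set $C$;*
2. *for $j=0,1$, the sets $N_i^{-1}\operatorname{conv}(Q_i(j)\cap\mathbb Z^m)$ are nonempty and converge to $C(j)$;*
3. *$C(0)+C(1)$ has nonempty interior.*

*Then, for every $t\ge0$, the sets $S_i(Q_i^{\lfloor tN_i\rfloor}\cap\{0\le z\le1\})$ converge to a compact convex set $C_t$. Its sections are determined as follows. We have $C_t(0)=C(0)$ and $C_t(1)=C(1)$. For a reduced fraction $z=p/q\in(0,1)$, the family $C_t(z)$ is the erosion of $C(z)$, with respect to $\mathbb Z^m$, at speed $1-1/q$ with obstacle*
$$O_t=\frac{q'}{q}\,C_t(z')+\frac{q''}{q}\,C_t(z'').$$

From now on, $n\ge2$ and $K_0\subset\mathbb R^n$ is a fixed convex body with a $C^2$ boundary of positive Gauss curvature, such as an ellipsoid. We study
$$K:=RK_0+b,\qquad b\in\mathbb R^n,\quad R\to\infty.$$
For a primitive $w\in\mathbb Z^n$, let $\mathrm{II}_w$ be the second fundamental form of $K_0$ at the point with outer normal $w$. Define
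$$\Lambda_w:=\mathbb Z^n\cap w^\perp,\qquad B_w:=\{y\in w^\perp:|w|\,\mathrm{II}_w(y)\le1\},\qquad s_w:=\sigma_K(w)-\sigma_{K_I}(w).$$
For $s\ge0$, let $\Theta_w(s)$ be the extinction time, with respect to $\Lambda_w$ and at speed $1/2$, of
$$F=\sqrt{2s+1}\,B_w\qquad\text{with obstacle}\qquad O=\tfrac12\bigl(\sqrt{2s}+\sqrt{2s+2}\bigr)B_w .$$
The function $\Theta_w$ depends only on $K_0$ and $w$.

**Theorem 3 (Rank).** *As $R\to\infty$, uniformly in $b$,*
$$\operatorname{rk}(K)=\sqrt R\,\max_{w\text{ primitive}}\ \max_{j\in\mathbb Z_+}\Theta_w(s_w+j)+o(\sqrt R).$$
*For large $R$, the maximum lies between two positive constants that depend only on $K_0$.*

**Theorem 4 (Rate).** *There are $R_0,c,c_1,c_2>0$, depending only on $K_0$, such that for all $R\ge R_0$, all $b$, and all integers $0\le k\le c\sqrt R$,*
$$c_1\le\frac{\operatorname{vol}(K^k\setminus K_I)}{R^{n(n-1)/(n+1)}\,(k+1)^{-(n-1)^2/(n+1)}}\le c_2 .$$

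The case $k=0$ is the estimate of [2]. The fraction of the gap left after $k$ rounds has order $k^{-1/3}$ in the plane and $k^{-1}$ in $\mathbb R^3$.

*Example 1.* For $n=2$, erosion moves each endpoint of an interval at constant speed until it meets the obstacle. If $\varrho_w$ is the radius of curvature of $K_0$ at normal $w$, this gives
$$\Theta_w(s)=\sqrt{\varrho_w}\,|w|^{-3/2}\bigl(2\sqrt{2s+1}-\sqrt{2s}-\sqrt{2s+2}\bigr),$$
which decreases in $s$. For the disc of integer radius $R$ centered at the origin, $s_{(1,0)}=0$. Its rank is therefore $(2-\sqrt2+o(1))\sqrt R$.

*Example 2.* For the centered disc of radius $R\in\mathbb Z+\frac12$, the four unit vectors have $s_w=\frac12$, and every other primitive $w$ has $|w|\ge\sqrt2$. The rank is then at most $(2^{-3/4}(2-\sqrt2)+o(1))\sqrt R$. So $\operatorname{rk}(K)/\sqrt R$ need not converge, and the offsets $s_w$ cannot be dropped from Theorem 3.

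Figure 1 summarizes the argument.

> **Fig. 1.** Outline of the proofs
>
> **Step 1.** Construct cuts that move the section at height $p/q$ at speed $1-1/q$.
>
> **Step 2.** Show that points of $q^{-1}\mathbb Z^n$ survive as long as this speed predicts. Together with Step 1, this proves Theorem 2.
>
> **Step 3.** Bound the number of rounds needed for a facet of $K_I$ by the lattice length of the cap that it cuts off.
>
> **Step 4.** Show that after extinction all remaining caps have length $o(\sqrt R)$, which proves Theorem 3. Count the long caps to prove Theorem 4.

## 3 Notation and Standard Results

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on $n$ and $K_0$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The Euclidean unit ball of $\mathbb R^m$ is $\mathbb B$. An affine function is *integral* if all its coefficients, including the constant, are integers. By the definition of the closure,
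$$x\in Q^1\iff\text{every integral }\ell\text{ with }\ell(x)>0\text{ has }\max_Q\ell\ge1.\tag{1}$$

**Lemma 1 ([1, Lemma 10], see also [9]).** *Let $Q$ be compact and convex with $Q_I\ne\emptyset$, and let $a\in\mathbb Z^n$. Then $\langle a,x\rangle\le\sigma_{Q_I}(a)$ is valid for $Q^k$ for some $k\le\theta_n(1+\sigma_Q(a)-\sigma_{Q_I}(a))$, where $\theta_n$ depends only on $n$.*

The cited statement is for rational polyhedra. We apply it to $Q^1$, using Theorem 1.

**Lemma 2 (cf. [7]).** *Let $x_0\in Q_I$, $v\in\mathbb Z^n$, $\tau\ge0$ and $x=x_0+\tau v$. If $x+kv\in Q$, then $x\in Q^k$.*

*Proof.* By induction it suffices to take $k=1$. Let $\ell$ be integral with $\ell(x)>0$. If $\ell$ increases along $v$, then $\ell(x+v)>1$. Otherwise $\ell(x_0)>0$, so $\ell\ge1$ at some integer point of $Q$. Now apply (1). ∎

The next lemma is Khinchin's transference theorem [5, Chapter V]. It also follows from [14] and John's theorem.

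**Lemma 3.** *There is $\kappa=\kappa(n)\ge1$ with the following property. Let $B$ be an origin-symmetric convex body and let $x\in\mathbb R^n$. If $\operatorname{dist}(\langle v,x\rangle,\mathbb Z)\le\sigma_B(v)/\kappa$ for all $v\in\mathbb Z^n$, then $x+B$ contains an integer point.*

**Lemma 4.** *For $U,V\ge1$, the number of orthogonal pairs of primitive vectors $u,v\in\mathbb Z^n$ with $|u|\le U$ and $|v|\le V$ is $\lesssim(UV)^{n-1}$.*

*Proof.* Assume $U\le V$. The lattice $\Lambda_u$ has determinant $|u|$ and no nonzero vector shorter than 1. By Minkowski's second theorem, its successive minima are $\lesssim|u|\le V$. So it has $\lesssim V^{n-1}/|u|$ points of length at most $V$. Sum over $u$. ∎

For a unit vector $\nu$, let $p(\nu)$ maximize $\langle\nu,\cdot\rangle$ over $K$, and define the cap
$$\Gamma(\nu,d):=\{x\in K:\langle\nu,x\rangle\ge\sigma_K(\nu)-d\}.$$
Let $\mathcal E(\nu,d)$ be the centered ellipsoid with semiaxis $d$ along $\nu$ and $\sqrt{Rd}$ orthogonal to $\nu$. The principal radii of curvature of $K$ are $\asymp R$. For large $R$ and $0<d\lesssim1$, this gives the following standard facts [20].

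- **(G1)** $\Gamma(\nu,d)$ contains a translate of $c\,\mathcal E(\nu,d)$ and lies in $p(\nu)+c^{-1}\mathcal E(\nu,d)$, for a constant $c>0$.
- **(G2)** Two caps of depth at most $d$ that meet have normals at angle $\lesssim\sqrt{d/R}$.
- **(G3)** The section of $K$ at depth $d$ below $p(\nu)$ lies between $1-o(1)$ and $1+o(1)$ times the ellipsoid $\{y\in\nu^\perp:\mathrm{II}_\nu(y)\le2Rd\}$, centered at $p(\nu)-d\nu$. This is uniform in $\nu$ and $d$.

Every point of $K$ at distance at least $\sqrt n$ from its boundary belongs to $K_I$. So a facet of $K_I$ with outer normal $\nu$ cuts off a cap $\Gamma(\nu,d)$ with $d\le\sqrt n$. This cap has no interior integer point. If $d>0$, then (G1) and Lemma 3 give a primitive $w$ with
$$d\,|\langle w,\nu\rangle|+\sqrt{Rd}\,|w_\perp|\lesssim1,\tag{2}$$
where $w_\perp$ is the component of $w$ orthogonal to $\nu$.

Finally, if $j\in\mathbb Z$ and the sections $Q(j)$ and $Q(j+1)$ are nonempty, then
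$$Q_I(j+\theta)\subset(1-\theta)Q(j)+\theta Q(j+1)\qquad(0\le\theta\le1).\tag{3}$$
Indeed, for each $a$, the chord of the concave function $z\mapsto\sigma_{Q(z)}(a)$ over $[j,j+1]$ dominates that function at every integer height.

## 4 Erosion

We first record some properties of Definition 1. We have $O_{t'}\subset E_{t',t''}G\subset G$, and $E_{t',t''}$ is monotone in $G$. Refining a partition can only shrink the resulting set. Hence $F_t$ decreases in $t$ and contains $O_t$.

Center the common ball at the origin. Then $\sigma_G(a)$ is bounded away from zero on $\Lambda^*\setminus\{0\}$, so $E_{t,t+h}G\supset(1-c'h)G$ for a constant $c'$ and small $h$. It follows that $F_{t+h}\supset(1-c'h)F_t$, so $F_t$ is continuous in $t$.

In the next two propositions, $z=p/q\in(0,1)$ is reduced, its parents are $z',z''$, and $\gamma:=1-1/q$. The compact convex set $Q$ has integer points at heights 0 and 1. These points belong to every $Q^k$.

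### 4.1 Cuts That Attain the Speed

**Proposition 1.** *Suppose that $Q\subset\mathbb R^m\times[-Z,\infty)$. Let $a\in\mathbb Z^m$ and $\varphi_k(\zeta):=\sigma_{Q^k(\zeta)}(a)$. Then*
$$\varphi_k(z)\le\max\Bigl\{\varphi_0(z)-k\gamma,\ \frac{q'\varphi_0(z')+q''\varphi_0(z'')}{q}\Bigr\}+2q(Z+1).$$

*Proof.* Take a supporting line of the concave function $\varphi_0$ at $z$. Round its slope up to an integer, raise it by $Z+1$, and round its constant term up. Since $\zeta\ge-Z$ on $Q$, this gives an integral affine function $L\ge\varphi_0$ with $L(z)\le\varphi_0(z)+Z+2$.

Suppose that an integral $L$ satisfies $L\ge\varphi_l$. Put
$$u'(\zeta):=q'\zeta-p',\qquad u''(\zeta):=p''-q''\zeta,\qquad g:=L-\varphi_l .$$
Then $u'(z)=u''(z)=1/q$, and $g$ is convex and nonnegative.

If $g+u'>0$ on the domain of $\varphi_l$, then $\langle a,y\rangle\le L(\zeta)-1+u'(\zeta)$ is valid for $Q^{l+1}$ by (1). We may then replace $L$ by $L-1+u'$, which lowers $L(z)$ by $\gamma$. The same applies to $u''$.

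If neither replacement is available, there are $\zeta'\le z'$ and $\zeta''\ge z''$ with
$$g(\zeta')\le q'(z'-\zeta'),\qquad g(\zeta'')\le q''(\zeta''-z'').$$
At both points, $g(\zeta)\le q(\zeta+2Z+1)$. By convexity, $g\le2q(Z+1)$ on $[z',z'']$. Since $qz=q'z'+q''z''$ and $\varphi_l\le\varphi_0$, we get
$$L(z)\le\frac{q'\varphi_0(z')+q''\varphi_0(z'')}{q}+2q(Z+1).$$
So either $k$ successive replacements are possible, or this last bound holds at some stage $l<k$. Both cases give the claim. ∎

### 4.2 Points That Survive

At a point of $q^{-1}\mathbb Z^n$, a positive integral function is at least $1/q$. By (1), we only need to raise it by $\gamma$. The difficulty is to do so while staying on this lattice and keeping the accumulated rounding error small.

**Proposition 2.** *For every $\eta>0$ there is $r^*=r^*(m,q,\eta)\ge\sqrt m$ with the following property. Let $k\in\mathbb Z_+$ and $D:=(r^*+k\eta+1)\mathbb B$. Let $G_0\supset\dots\supset G_k$ and $P_0,\dots,P_{k-1}$ be nonempty compact convex sets with $G_0+D\subset Q(z)$. Suppose that, for all $l<k$,*
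$$P_l+D\subset Q^l(z),\qquad\sigma_{G_{l+1}}(a)\le\max\{\sigma_{G_l}(a)-\gamma,\ \sigma_{P_l}(a)\}\quad\forall a\in\mathbb Z^m .$$
*Then $Q^k(z)$ contains every point of $q^{-1}\mathbb Z^m$ within distance $r^*$ of $G_k$.*

*Proof.* For each unit vector $\hat e$, the slab $|\langle\hat e,v\rangle|<\eta/2$ contains $m-1$ linearly independent integer vectors. Indeed, by the pigeonhole principle it contains at least $c(\eta)T^{m-1}$ integer points of length at most $T$, for large $T$. By compactness of the sphere, the independent vectors can be chosen of length at most $V=V(m,\eta)$.

Let $\mu$ bound the covering radii of the lattices $q^{-1}(\mathbb Z^m\cap a^\perp)$ over all primitive $a$ with $|a|\le V^{m-1}$. Put
$$r^*:=\max\{\sqrt m,\ \mu^2/\eta,\ V^2/\eta\},\qquad r_l:=r^*+(k-l)\eta .$$
We prove by induction on $l$ that $Q^l(z)$ contains all points of $q^{-1}\mathbb Z^m$ within distance $r_l$ of $G_l$. For $l=0$, this follows from $G_0+D\subset Q(z)$.

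Let $y\in q^{-1}\mathbb Z^m$ and $u\in G_{l+1}$ satisfy $|y-u|\le r:=r_{l+1}$. Let $\ell$ be integral with $\ell(y,z)>0$, so that $\ell(y,z)\ge1/q$. If $\ell$ does not depend on $y$, it is at least 1 at height 0 or at height 1, and we are done. Otherwise, its $y$-part is a positive multiple of a primitive vector $a$. By (1), it suffices to find
$$y'\in Q^l(z)\quad\text{with}\quad\langle a,y'\rangle\ge\langle a,y\rangle+\gamma.\tag{4}$$

*Case 1: $\langle a,u\rangle\le\sigma_{P_l}(a)$.* Then $\sigma_{Q^l(z)}(a)\ge\langle a,u\rangle+(r+1)|a|\ge\langle a,y\rangle+1$, which gives (4).

*Case 2: $|a|>V^{m-1}$.* Choose $\hat e$ with $y-u=|y-u|\hat e$, and take the $m-1$ vectors above. They cannot all be orthogonal to $a$, because this would force $|a|\le V^{m-1}$. So one of them, with a suitable sign, satisfies $\langle a,v\rangle\ge1$. Then $y':=y+v$ has
$$|y'-u|^2\le r^2+r\eta+V^2\le(r+\eta)^2 .$$
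Since $u\in G_l$, the induction hypothesis gives (4).

*Case 3: neither of the above.* There is $u'\in G_l$ with $\langle a,u'\rangle\ge\langle a,u\rangle+\gamma$. If $\langle a,u'\rangle\ge\langle a,y\rangle+\gamma$, round each coordinate of $u'$ to $q^{-1}\mathbb Z$ in the direction that does not decrease $\langle a,\cdot\rangle$. This gives $y'$ with $|y'-u'|\le\sqrt m\le r_l$.

Otherwise, $u'$ is within distance $r$ of the hyperplane $\{y':\langle a,y'\rangle=\langle a,y\rangle+\gamma\}$. Since $a$ is primitive, this hyperplane meets $q^{-1}\mathbb Z^m$. It therefore contains a point $y'$ of this lattice with
$$|y'-u'|\le\sqrt{r^2+\mu^2}\le r+\eta .$$
In both situations, the induction hypothesis gives (4). ∎

### 4.3 Proof of Theorem 2

We drop the index $i$. We show by induction on $q$ that $N^{-1}Q^{\lfloor tN\rfloor}(p/q)$ converges to the stated section for every $t$. At heights 0 and 1 this follows from hypotheses 1 and 2.

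Let $z=p/q\in(0,1)$ and assume the result for its parents. Their convergence is uniform on bounded time intervals, because the sets decrease in $t$ and the limits are continuous. Put $F:=C(z)$. By convexity, $N^{-1}Q(z)\to F$. Every $O_t$ contains $(1-z)C(0)+zC(1)$, which has nonempty interior by hypothesis 3. So the erosion $F_t$ is defined.

*Upper inclusion.* Fix a partition $0=t_0<\dots<t_r=t$. Suppose that all limit points of $N^{-1}Q^{\lfloor t_jN\rfloor}(z)$ lie in $G$. Apply Proposition 1 to $Q^{\lfloor t_jN\rfloor}$, for each fixed $a$, and divide by $N$. This shows that all limit points at time $t_{j+1}$ lie in $E_{t_j,t_{j+1}}G$. Intersecting over all partitions, all limit points at time $t$ lie in $F_t$.

*Lower inclusion.* After integer translations in $y$, we may assume that $\beta\mathbb B\subset(1-z)C(0)+zC(1)$ for some $\beta>0$. Fix $t>0$ and $\lambda\in(0,1)$. Put
$$\varepsilon:=(1-\lambda)\beta/3,\qquad\eta:=\varepsilon/t,\qquad k:=\lfloor tN\rfloor,\qquad t_l:=l/(\lambda N),$$
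and define
$$G_l:=\lambda N\,E_{t_{l-1},t_l}\cdots E_{t_0,t_1}F,\qquad P_l:=\lambda N\,O_{t_l}.$$
These sets satisfy the inequality on support functions in Proposition 2. By convexity,
$$Q^l(z)\supset\tfrac{q'}{q}Q^l(z')+\tfrac{q''}{q}Q^l(z'').$$
After division by $N$, the right side is within $o(1)$ of $O_{l/N}$, uniformly for $l\le k$. Also,
$$O_{l/N}\supset O_{t_l}\supset\lambda O_{t_l}+3\varepsilon\mathbb B .$$
Hence $P_l+2\varepsilon N\mathbb B\subset Q^l(z)$ for large $N$. In the same way, $G_0+2\varepsilon N\mathbb B\subset Q(z)$.

For large $N$ we have $r^*+k\eta+1\le2\varepsilon N$, so Proposition 2 applies. Since $G_k\supset\lambda NF_{t/\lambda}$, every point of $\lambda F_{t/\lambda}$ is a limit of points of $N^{-1}Q^k(z)$. Let $\lambda\to1$ and use the continuity of $F_t$. This completes the induction.

Finally, every subsequential limit of the rescaled slabs is compact and convex, and has the sections just computed at all rational heights. These sections determine it. ∎

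### 4.4 Erosion of Ellipsoids

**Lemma 5.** *Each $\Theta_w$ is positive and continuous on $[0,\infty)$, and $\Theta_w(s)\lesssim|w|^{-1/2}(1+s)^{-1/2}$.*

*Proof.* Use the Euclidean structure on $w^\perp$ in which $B_w$ is the unit ball. The lattice $\Lambda_w^*$ is the orthogonal projection of $\mathbb Z^n$, so its covering radius in the dual norm is $\mu\lesssim|w|^{-1/2}$.

For $1<\rho\le2$, let $T(\rho)$ be the extinction time of $\rho B_w$ at speed $1/2$ with obstacle $B_w$. This function is nondecreasing. It is positive, because a step of duration $h$ reduces the radius of an inscribed centered ball by at most $h/(2\lambda_1)$, where $\lambda_1$ is the minimum norm of $\Lambda_w^*\setminus\{0\}$.

Let $1<\rho<\rho'\le2$ with $\varepsilon:=\rho'-\rho\le\rho-1$. For a unit vector $\nu$, choose $a\in\Lambda_w^*$ within distance $\mu$ of $4\mu\varepsilon^{-1/2}\nu$. Then
$$|a|\le(1+\varepsilon)\langle a,\nu\rangle\le\rho\langle a,\nu\rangle,\qquad\rho'|a|-\rho\langle a,\nu\rangle\le15\mu\sqrt\varepsilon .$$
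So one step of duration $30\mu\sqrt\varepsilon$ takes $\rho'B_w$ into $\rho B_w$. Repeatedly halving $\rho-1$ gives $T(\rho)\lesssim\mu\sqrt{\rho-1}$. We also obtain $T(\rho')\le T(\rho)+30\mu\sqrt\varepsilon$, so $T$ is continuous.

By homogeneity, $\Theta_w(s)=r\,T(\rho/r)$, where $\rho=\sqrt{2s+1}$ and $r=\frac12(\sqrt{2s}+\sqrt{2s+2})$. Here $1<\rho/r\le\sqrt2$ and $\rho^2-r^2=\frac12(\sqrt{s+1}-\sqrt s)^2$. The lemma follows. ∎

## 5 Proofs of the Rank and Volume Theorems

Closeness to the integer hull after rescaling does not by itself bound the remaining rank, since the facets of $K_I$ can have very large coefficients. The next proposition controls all facets. For a compact convex set $\Gamma$, define its *lattice length*
$$\operatorname{len}(\Gamma):=\max\{\tau\ge0:\tau v\in\Gamma-\Gamma\text{ for some }v\in\mathbb Z^n\setminus\{0\}\}.$$

**Proposition 3.** *Let $Q$ be compact and convex with $Q_I$ full-dimensional, and let $\langle c,x\rangle\le\beta$ define a facet of $Q_I$. Put $\Gamma:=Q\cap\{\langle c,x\rangle\ge\beta\}$. Then the inequality is valid for $Q^k$ for some $k\lesssim\operatorname{len}(\Gamma)$. The implied constant depends only on $n$.*

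*Proof.* Take $c$ primitive, and assume that $g:=\sigma_Q(c)-\beta>0$. Put $N:=\operatorname{len}(\Gamma)\ge1$. Let $[\,\cdot\,]$ be the gauge of $\Gamma-\Gamma$ and let $\|\cdot\|$ be its support function. Nonzero integer vectors have $[v]\ge1/N$, so $\operatorname{vol}(\Gamma)\le(2N)^n$ by Minkowski's theorem. Also, $\Gamma$ contains a pyramid over the facet of volume at least $g/n!$. Hence $g\lesssim N^n$.

Put $\hat c:=c/g$ and $\psi(x):=\sigma_Q(\hat c)-\langle\hat c,x\rangle$. Choose $x^*\in Q$ with $\psi(x^*)=0$, and an integer point $x_0$ of the facet, so that $\psi(x_0)=1$. By convexity,
$$|\langle e,x-x^*\rangle|\le\|e\|\max\{1,\psi(x)\}\qquad(x\in Q,\ e\in\mathbb R^n).\tag{5}$$

*Approximating $c$.* For $M>0$, let
$$\tau(M):=\kappa\sup\Bigl\{\frac{M|\langle\hat c,v\rangle|}{[v]}:v\in\mathbb Z^n\setminus\{0\},\ M|\langle\hat c,v\rangle|\le2\kappa\Bigr\}\le2\kappa^2N .$$
The body $\{\theta M\hat c+e:|\theta|\le\frac14,\ \|e\|\le\tau(M)+1\}$ has support function
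$$\tfrac14M|\langle\hat c,v\rangle|+(\tau(M)+1)[v].$$
At integer $v$, this is at least $\kappa\min\{\frac12,M|\langle\hat c,v\rangle|\}$. So Lemma 3 applies with $x=M\hat c$.

If $g<12\kappa^2N$, Lemma 1 proves the proposition. Otherwise, put $M_j:=2^{-j}g$, and let $J$ be the last index with $M_J\ge12\kappa^2N$. Then $J\lesssim\log(2N)$. For $0\le j\le J$ we obtain integer vectors
$$a_j=m_j\hat c+e_j,\qquad\tfrac34M_j\le m_j\le\tfrac54M_j,\qquad\|e_j\|\le\tau(M_j)+1\le m_j/3,$$
and we may take $a_0=c$. By (5), every $x\in Q$ with $\langle a_j,x\rangle\ge\langle a_j,x_0\rangle$ has $\psi(x)\le2$.

*Deriving the inequalities.* We derive $\langle a_j,x\rangle\le\sigma_{Q_I}(a_j)$ for $j=J,\dots,0$ in turn. For $j=J$, we have $\sigma_Q(a_J)-\sigma_{Q_I}(a_J)\lesssim M_J\lesssim N$. By Lemma 1, this takes $\lesssim N$ rounds.

Suppose that the inequality for $a_{j+1}$ is valid for $Q^k$. Write
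$$a_j=\frac{m_j}{m_{j+1}}\,a_{j+1}+e,\qquad\|e\|\lesssim1+\tau(M_j)+\tau(M_{j+1}).$$
Let $x$ maximize $a_j$ over $Q^k$, and let $x'$ maximize $a_{j+1}$ over $Q_I$. Both have $\psi\le2$, so
$$\sigma_{Q^k}(a_j)-\sigma_{Q_I}(a_j)\le\langle a_j,x-x'\rangle\le\langle e,x-x'\rangle\le4\|e\|.$$
By Lemma 1, the total number of rounds is $\lesssim N+J+\sum_j\tau(M_j)$.

*Summing the errors.* For $i\ge0$, consider the integer vectors with $2^i\le N[v]<2^{i+1}$. Let $r_i$ be the number of intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, that contain $|\langle\hat c,v\rangle|$ for one of these vectors. Each such interval contributes a geometric series in $j$, of total $\lesssim N2^{-i}$, to our bound on $\sum_j\tau(M_j)$. Hence
$$\sum_j\tau(M_j)\lesssim N\sum_{i\ge0}r_i2^{-i}.$$

We can choose $r\ge r_i/2$ of these vectors whose values $|\langle\hat c,v\rangle|$ decrease by a factor of at least 2 each time. Their $2^r$ subset sums are distinct. These sums have gauge at most $r2^{i+1}/N$ and mutual distances at least $1/N$. Comparing volumes gives $2^r\le(r2^{i+2}+1)^n$, so $r_i\lesssim i+1$. Therefore $\sum_j\tau(M_j)\lesssim N$. ∎

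### 5.1 Proof of Theorem 3

Fix a primitive $w$. By (G3), for large $R$ the lattice hyperplane with $\sigma_K(w)-\langle w,x\rangle\in[1,2)$ contains integer points of $K$. Thus $s_w<2$. Together with Lemma 5, this shows that the maximum in the theorem exists and lies between positive constants.

Consider any sequence of bodies $K$ with $R\to\infty$. Passing to a subsequence, assume that $s_w\to\bar s_w$ for every $w$. By Lemma 5, the maximum in the theorem converges to
$$\Theta:=\max_{w,j}\Theta_w(\bar s_w+j).$$
It suffices to prove that $\operatorname{rk}(K)/\sqrt R\to\Theta$.

*Local coordinates.* For fixed $w$, choose unimodular affine coordinates $(y,z)$ with $z=\sigma_{K_I}(w)-\langle w,x\rangle$. Keep their linear part fixed, and translate so that $p(w/|w|)$ has bounded coordinates. This identifies $\Lambda_w$ with $\mathbb Z^m$. We have $K\subset\{z\ge-2\}$, and (G3) gives
$$R^{-1/2}K(z)\to\sqrt{2(\bar s_w+z)}\,B_w,$$
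uniformly for bounded $z\ge0$. At every integer height $j\ge0$, the rescaled hull of the integer points has the same limit. When $j=\bar s_w=0$, this uses the fact that $K(0)$ contains an integer point.

So Theorem 2 applies to each slab $j\le z\le j+1$, with $N=\sqrt R$. The parents of $1/2$ are 0 and 1. The middle section of the limit is therefore the erosion that defines $\Theta_w(\bar s_w+j)$.

*Lower bound.* Let $0<t<\Theta$. For some $w$ and $j$, the sets $R^{-1/2}K^{\lfloor t\sqrt R\rfloor}(j+\frac12)$ converge to a set strictly larger than the obstacle. By (3), all limit points of $R^{-1/2}K_I(j+\frac12)$ lie in the obstacle. Hence $\operatorname{rk}(K)>\lfloor t\sqrt R\rfloor$ for large $R$.

*Upper bound.* Let $t>\Theta$ and $Q:=K^{\lfloor t\sqrt R\rfloor}$. For each fixed $w$, Lemma 1 gives $Q\subset\{z\ge0\}$ for large $R$.

In each slab, the middle section of the limit is the average of the two end sections. A nonnegative concave function on $[0,1]$ that vanishes at $1/2$ vanishes identically. Applied to support functions, this shows that the limit in the slab is the convex hull of its end sections. Thus, for each fixed $J\in\mathbb Z_+$, the rescaled sets $Q\cap\{z\le J\}$ and $K_I\cap\{z\le J\}$ have a common limit $\Pi$. Each section of $\Pi$ is an ellipsoid or a point.

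We claim that every facet inequality of $K_I$ that is not valid for $Q$ cuts off a cap of $Q$ of lattice length $o(\sqrt R)$, uniformly over the facets. Proposition 3 then gives $\operatorname{rk}(K)\le t\sqrt R+o(\sqrt R)$, as required.

Suppose instead that, along a subsequence, such a cap has lattice length at least $\eta\sqrt R$, for a fixed $\eta>0$. It lies in the cap $\Gamma(\nu,d)$ that the same facet cuts off from $K$. By (G1), $d\gtrsim\eta^2$. So the vector $w$ in (2) is bounded, and with a suitable sign it makes an angle $O_\eta(R^{-1/2})$ with $\nu$. Pass to a subsequence on which $w$ is constant. By (2) and the curvature bounds, $\Gamma(\nu,d)\subset\{z\le J\}$ for a fixed integer $J$.

The facet inequality is not $z\ge0$, because that inequality is valid for $Q$. So the facet has vertices at two different integer heights in $[0,J]$. Normalize the inequality in the rescaled coordinates and pass to a limit. We obtain a supporting hyperplane $H$ of $\Pi$ that contains points at two different heights. In particular, $H$ is not of the form $z=\text{const}$, so it meets each section of $\Pi$ in at most one point. All limit points of the rescaled caps of $Q$ lie in $H\cap\Pi$.

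On the other hand, each of these caps contains a segment whose endpoints differ by $\eta\sqrt R\,v$, for some nonzero integer vector $v$. Since $0\le z\le J$ on the cap, this segment has constant height when $R$ is large. In the limit, it gives two distinct points in one section of $H\cap\Pi$. This is a contradiction. ∎

### 5.2 Proof of Theorem 4

Put $L_0:=R^{(n-1)/(n+1)}$, so that $R^{n-1}/L_0=R^{n(n-1)/(n+1)}$.

*Upper bound.* Every point of $K^k\setminus K_I$ lies in a cap $\Gamma(\nu,d)$ cut off by a facet inequality that is not valid for $K^k$. This cap has a primitive $w$ satisfying (2). If $k\ge1$, Proposition 3 and (G1) also give a primitive $v$ with
$$|\langle v,\nu\rangle|\lesssim d/k,\qquad|v|\lesssim X:=\sqrt{Rd}/k.\tag{6}$$
These conditions imply $|\langle w,v\rangle|\lesssim1/k$. So $w\perp v$ once $k$ exceeds a constant $k_0$.

Round $d$ up so that $u:=L_0d$ is a power of 2. Conditions (2) and (6) persist, with larger constants, when $\nu$ moves by an angle $\lesssim\sqrt{d/R}$. Let $\omega(u)$ be the spherical measure of the normals that satisfy the enlarged conditions. For $k\le k_0$, we impose only (2).

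A point of $\Gamma(\nu,d)$ is within distance $d$ of the boundary of $K$. By (G2), the normal at its nearest boundary point is within angle $\lesssim\sqrt{d/R}$ of $\nu$. Therefore
$$\operatorname{vol}(K^k\setminus K_I)\lesssim\frac{R^{n-1}}{L_0}\sum_uu\,\omega(u).\tag{7}$$

Condition (2) forces $|w|\lesssim1/d$ and confines $\nu$ to an angle $\lesssim1/(|w|\sqrt{Rd})$ around $\pm w$. Summing over $w$ gives
$$\omega(u)\lesssim d^{-1}(Rd)^{-(n-1)/2}=u^{-(n+1)/2}.$$
Since also $\omega(u)\lesssim1$, this settles the case $k\le k_0$.

For $k>k_0$, group the pairs $(w,v)$ by dyadic sizes $|w|\asymp W$ and $|v|\asymp V$. Put $\theta:=1/(W\sqrt{Rd})$. Each pair accounts for measure $\lesssim\theta^{n-2}\min\{\theta,d/(kV)\}$. By Lemma 4,
$$\omega(u)\lesssim k^{-(n-1)}\sum_{V\lesssim X}\Bigl(\frac VX\Bigr)^{n-1}\sum_{W\lesssim1/d}\min\Bigl\{1,\frac{Wd}{V/X}\Bigr\}\lesssim k^{-(n-1)}.$$
For the last step, note that the inner dyadic sum is $\lesssim\log(2+X/V)$. Hence the sum in (7) is
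$$\lesssim\sum_uu\min\{u^{-(n+1)/2},k^{-(n-1)}\}\lesssim k^{-(n-1)^2/(n+1)}.$$

*Lower bound.* By monotonicity we may assume $k\ge1$. Let $M$ be a large constant, and let $k\le\sqrt R/M$. Define
$$L:=\Bigl(\frac{\sqrt R}{Mk}\Bigr)^{2(n-1)/(n+1)}\ge1,\qquad\rho:=\sqrt{R/L}=Mk\,L^{1/(n-1)}.$$
There are $\gtrsim L^n$ primitive vectors $w$ with $L\le|w|\le2L$. By Lemma 4, only $\lesssim\varepsilon^{n-1}L^n$ of them have a nonzero vector in $\Lambda_w$ shorter than $\varepsilon L^{1/(n-1)}$. Fix a small $\varepsilon$, independent of $M$, and let $\mathcal W$ be the set of remaining vectors. Then $|\mathcal W|\gtrsim L^n$. By Minkowski's second theorem, for $w\in\mathcal W$ the successive minima and the covering radius of $\Lambda_w$ are $\lesssim\rho/(Mk)$.

Fix $w\in\mathcal W$ and measure depth by $\sigma_K(w)-\langle w,x\rangle$. Take the lattice hyperplanes at depths $s\in[1,2)$ and $s+1$. For $\theta\in[\frac13,\frac23]$, let $D$ be the ellipsoid $\sqrt{2R(s+\theta)}\,B_w$, placed at depth $s+\theta$ as in (G3). Its semiaxes are $\asymp\rho$.

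By (G3), (3) and strict concavity of the square root, there is an absolute constant $\delta\in(0,1/10)$ such that the following holds for large $R$. At depth $s+\theta$, the section of $K$ contains $(1-\delta)D$, and the section of $K_I$ lies in $(1-3\delta)D$. For large $M$, the section of $K_I$ also contains $\frac12D$, because the covering radius of $\Lambda_w$ is $\lesssim\rho/M$.

Take a nonzero $v\in\Lambda_w$ with $|v|\lesssim\rho/(Mk)$. Consider the points $x\in(1-2\delta)D\setminus(1-3\delta)D$ for which the line $x+\mathbb Rv$ meets $\frac12D$. They form a fixed positive proportion of $D$, and none lies in $K_I$. For large $M$, both points $x\pm kv$ lie in $(1-\delta)D$. So $x\in K^k$ by Lemma 2. Integrating over $\theta$, the cap $\Gamma(w/|w|,3/L)$ contains volume $\gtrsim\rho^{n-1}/L$ of $K^k\setminus K_I$.

These caps are pairwise disjoint for large $M$. Indeed, suppose that the caps of $w$ and $w'$ meet. By (G2), their normals make an angle $\lesssim(RL)^{-1/2}$. Vectors $v$ attaining the successive minima of $\Lambda_w$ then satisfy
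$$|\langle w',v\rangle|\lesssim|v|/\rho\lesssim1/M .$$
These integers must vanish, so $w'=w$. Consequently,
$$\operatorname{vol}(K^k\setminus K_I)\gtrsim L^{n-1}\rho^{n-1}=(RL)^{(n-1)/2}\asymp R^{n(n-1)/(n+1)}\,k^{-(n-1)^2/(n+1)}.\qquad∎$$

## 6 Remarks

Theorem 2 and Proposition 3 make no smoothness assumption, so they apply to polytopes as well. Curvature enters only when we pass to Theorems 3 and 4. In Theorem 3 it locates the long caps near short integer normals, and it ensures that the caps left after extinction are short.

Theorems 3 and 4 concern a fixed dimension and a fixed shape $K_0$. We have not tracked the dependence on $n$, and the error term in Theorem 3 is not quantified. By Lemma 5, only boundedly many pairs $(w,j)$ can attain the maximum in Theorem 3. We have no closed form for $\Theta_w$ when $n\ge3$. In that case, once the supporting hyperplanes with short normals have stopped at the obstacle, the corners between them continue to be eroded by longer normals.

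Theorem 2 has one coordinate that is not rescaled, which is all that bodies of positive curvature require. Proposition 1 relies on Farey parents. We do not know the correct description of the limit when several coordinates are left unscaled.
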